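\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\tr}{{\mathsf T}}

\title{Network error correction with limited feedback across an arbitrary cut}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study zero-error communication from one source to one sink when an adversary controls a fixed but unknown set of links. The best bound that a cut can give is the capacity obtained when the links not crossing it are made reliable and unbounded. We determine this capacity to within the total capacity of the feedback links of the cut, and hence exactly in the limit of vanishing feedback. The result holds for every cut of every directed network, for arbitrary link capacities, and for every family of possible adversarial sets. The limiting rate is approached with a number of feedback bits that does not grow with the block length. For an adversary who controls any $z$ links, we obtain the exact capacity of every zig-zag network, with any number of layers, whose total feedback capacity is at most the capacity of its smallest forward link. The code interpolates, over integer polynomials, one simple code for each pair of adversarial sets, and uses inner product tests to make all of them work at once.
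\end{abstract}

\section{Introduction}
Yeung and Cai~\cite{yc,cy} proved that a network of unit capacity links with minimum cut $m$ has capacity $m-2z$ when any $z$ links may be corrupted. With unequal link capacities, even the contribution of a single cut is hard to evaluate. Kim, Ho, Effros and Avestimehr~\cite{kim} showed that it depends on the links that cross the cut backwards, and on how these are interleaved with the forward links. They gave cut-set bounds, achieved them in the two-node network and in families of four-node and zig-zag networks with large enough feedback links, and left small feedback links and more general cuts as open problems.

Ho et al.~\cite{ita} and Yang, Ho and Huang~\cite{yang} found a bound in which the feedback capacities appear. In~\cite{yang} it is matched on a family of four-node networks with one feedback link and two values of forward capacity. For a whole network, cut-set bounds need not be tight~\cite{ktt}, and the problem is as hard as multiple-unicast network coding~\cite{huang}. The question that remains is what the right bound for a cut is.

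In this paper we answer this question when the feedback capacity is limited. Let $C$ be the zero-error capacity when the links not crossing the cut are reliable and unbounded, and let $b$ be the total capacity of the feedback links. We define two explicit finite minima $K$ and $M$, where $K$ does not depend on the feedback capacities, and prove that
\[
K\le C\le M\le K+b .
\]
The arrangement of the links, their capacities and the family of adversarial sets are all arbitrary, and cycles are allowed. We also give conditions under which $C=M$. Against $z$ adversarial links they hold in every zig-zag network in which $b$ is at most the smallest forward capacity. We do not determine $C$ exactly for all parameters.

The main work is the achievable strategy. A node that feeds a feedback link may see only independent symbols, so that it has no parity to check. Polytope codes, introduced by Kosut, Tong and Tse~\cite{ktt} and put in terms of Gram matrices by Fan, Kosut and Wagner~\cite{fan}, test inner products of integer vectors instead. In a general cut, however, only a few pairs of links can be tested. A test is conclusive when the two links carry the same symbol, but different adversarial sets call for incompatible repetitions. We therefore use a generator matrix that is a polynomial in a variable $t$, and that reduces at one value of $t$ to the code needed for each pair of adversarial sets. An argument on orders of vanishing shows that this one value is enough to separate the pair.

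The inner product argument goes back to Behrend~\cite{behrend}, and constructions of his type that avoid several patterns at once appear in~\cite{afs,wzg,wg}. A single code for many failure patterns appears in~\cite{km}, where the requirements are rank conditions and a generic code suffices. The idea of answering a detected error by resending a negligible part of the message is taken from~\cite{kim,yang}.

\section{Preliminary}
A network is a finite directed graph $\mathcal G=(\mathcal V,\mathcal E)$ with a source $s$, a sink $u$ and link capacities $r(l)>0$. For a set $S$ of links, $r(S)$ is their total capacity. We are given a nonempty family $\cZ$ of sets of links. The adversary chooses one $Z\in\cZ$ and keeps it throughout. In the \emph{$z$-link model}, $\cZ$ consists of all sets of at most $z$ links.

\begin{definition}
A code of length $N$ is a fixed finite sequence of transmissions, each on one link and over a fixed finite alphabet, using at most $Nr(l)$ bits in total on each link $l$. The input of a transmission is a deterministic function of what the tail of the link has received so far, and of the message if the tail is $s$. The output equals the input on links outside $Z$, and is an arbitrary symbol of the alphabet on links in $Z$. The capacity is the supremum of $N^{-1}\log_2(\text{number of messages})$ over codes for which the sink always recovers the message.
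\end{definition}

In an acyclic network the transmissions on each link can be merged into one, so this agrees with the usual definition.

Let $P\subset\mathcal V$ contain $s$ but not $u$. The set $Q$ of \emph{forward links} consists of the links leaving $P$, and the set $Q^R$ of \emph{feedback links} consists of those entering $P$. These links have finite capacities, and $b=r(Q^R)$. If one of $l,l'$ is a forward link and the other is a feedback link, we write $l\to l'$ when some directed path begins with $l$, ends with $l'$ and does not cross the cut in between. This is the relation ``directly upstream'' of~\cite{kim,yang}. Put $I(l')=\{l: l\to l'\}$.

\begin{definition}
The \emph{cut network} has the links $Q\cup Q^R$, with each member of $\cZ$ restricted to these links. An input of $e\in Q$ may be any function of the message and of earlier outputs on $I(e)$. An input of $f\in Q^R$ may be any function of earlier outputs on $I(f)$. The sink sees all outputs on $Q$. We denote the capacity of the cut network by $C$.
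\end{definition}

Every code for $\mathcal G$ gives a code for the cut network, so the capacity of $\mathcal G$ is at most $C$. The cut network is also a network in its own right. Give each link its own tail and head. Then add reliable unbounded links from $s$ to the tails of the forward links, from their heads to $u$, and from the head of $l$ to the tail of $l'$ whenever $l\to l'$. (In the $z$-link model, $2z+1$ parallel links can serve as a reliable one.) Hence $C$ is the best upper bound that can be derived from the links of the cut, their capacities, the relation $\to$ and the restricted family $\cZ$. From now on we work in the cut network.

\section{New upper bound}
The sink has to tell apart two explanations of what it sees, with adversarial sets $Z_1,Z_2\in\cZ$, possibly equal. Such a pair splits $Q$ into four parts:
\begin{align*}
T&=Q\cap Z_1\cap Z_2, & D_1&=(Q\cap Z_1)\setminus Z_2,\\
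O&=Q\setminus(Z_1\cup Z_2), & D_2&=(Q\cap Z_2)\setminus Z_1 .
\end{align*}
We first identify the feedback links that can get a report through to a link of $O$.

A \emph{step} is a pair $(f,e)$ with $f\in Q^R$, $e\in Q$ and $f\to e$. For $k=1,2$, it is \emph{$k$-clean} if neither $f$ nor $e$ is in $Z_k$. A \emph{report path} is a sequence
\[
f_1\to e_1\to f_2\to e_2\to\cdots\to f_h\to e_h,\qquad e_h\in O,
\]
in which every step $(f_j,e_j)$ is $1$-clean or $2$-clean. Let $L_k$ be the set of feedback links that begin a report path whose first step is $k$-clean, and let $L=L_1\cup L_2$.

\begin{definition}
An \emph{attack} consists of $Z_1,Z_2\in\cZ$ and sets $U_1\subseteq D_1$, $U_2\subseteq D_2$ such that for no $f\in L$ does $I(f)$ meet both $U_1$ and $U_2$. For an attack, put
\begin{align*}
S&=Q\setminus(T\cup U_1\cup U_2),\\
W_k&=\{f\in L_k: I(f)\cap U_k\ne\emptyset\}.
\end{align*}
Its \emph{cost} is $r(S)+r(W_1)+r(W_2)$. Let $M$ be the least cost of an attack, and let $K$ be the least value of $r(S)$.
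\end{definition}

\begin{theorem}\label{upper}
In every cut network, $C\le M$.
\end{theorem}

\begin{IEEEproof}
Fix an attack of cost $M$ and a code of length $N$ with more than $2^{NM}$ messages. The \emph{reference execution} of a message is the one in which every output on $T$ is replaced by a fixed default symbol and nothing else is altered. There are two distinct messages $x_1,x_2$ whose reference executions have the same outputs on $S\cup W_1\cup W_2$.

We build executions $E_1,E_2$ together, one transmission at a time. In $E_k$ the message is $x_k$ and the adversary acts on $Z_k$ as follows. On $T$ it outputs the default symbol. On $D_k$ it copies the output of the other execution, in which that link is not corrupted. On a feedback link it outputs the value from the reference execution of $x_k$. The two executions then agree on $Q\setminus O$.

Call a forward link \emph{relevant} if it lies in $O$, or in $I(f)$ for some $f\in L$. We show by induction on time that, for $k=1,2$, the outputs in $E_k$ equal those in the reference execution of $x_k$ on
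\begin{enumerate}
\item[(a)] every relevant forward link $e\notin Z_k$, and
\item[(b)] every feedback link $f\in L_k$.
\end{enumerate}

For (a), let $f\in I(e)$. If $f\in Z_k$, it has its reference outputs by construction. Otherwise $(f,e)$ is $k$-clean, and it begins a report path because $e$ is relevant. Thus $f\in L_k$, and (b) applies to its earlier outputs. So $e$ has its reference input and output.

For (b), take $k=1$; the other case is symmetric. All links of $I(f)$ are relevant. By (a), their earlier outputs in $E_1$ are the reference outputs of $x_1$ on $O\cup D_2$, and those of $x_2$ on $D_1$. The two reference executions agree on $S\cup T$. Hence these outputs match the reference execution of $x_1$ outside $U_1$, and that of $x_2$ outside $U_2$. If $I(f)$ misses $U_1$, then $f$ has its reference input for $x_1$. Otherwise $f\in W_1$ and $I(f)$ misses $U_2$. Then $f$ has its reference input for $x_2$, which on $W_1$ is the same as for $x_1$. Since $f\notin Z_1$, this proves (b).

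As $O\subseteq S$, (a) shows that $E_1$ and $E_2$ also agree on $O$. The sink cannot distinguish $x_1$ from $x_2$.
\end{IEEEproof}

The bound of~\cite[Theorem 1]{yang} comes from attacks with $U_k=Z_k$, and the bound of~\cite[Theorem 1]{kim} from attacks with $W_1=W_2=\emptyset$. A combination of the two is sketched in a footnote of~\cite{kim}. The new ingredient is the report path, which single out exactly the feedback links that a code can use.

\section{Preliminary for the achievable strategy}
We now state the lower bound and find conditions under which it meets Theorem~\ref{upper}. For each $f\in Q^R$ and $e\in I(f)$, choose a number $\theta_{fe}\ge0$. It measures how much of link $e$ is echoed on $f$. Write $\theta_f(U)=\sum_{e\in U\cap I(f)}\theta_{fe}$. The \emph{$\theta$-value} of an attack is
\[
r(S)+\sum_{k=1}^2\sum_{f\in L_k}\min\bigl\{\theta_f(U_k),\,(r(f)-\theta_f(T))^+\bigr\},
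\]
where $y^+=\max\{y,0\}$. Let $M_\theta$ be the least $\theta$-value of an attack. Note that $M_0=K$.

\begin{theorem}\label{lower}
In every cut network, $C\ge M_\theta$ for every $\theta$. Moreover, every rate below $K$ is achieved by arbitrarily long codes in which the total number of feedback bits is bounded independently of the length.
\end{theorem}

The proof occupies Sections~\ref{enc}--\ref{dec}. Since $W_1$ and $W_2$ are disjoint in every attack, we obtain the following.

\begin{corollary}\label{main}
In every cut network, $K\le C\le M\le K+b$. In particular, $C$ tends to $K$ as the feedback capacities tend to zero through positive values.
\end{corollary}

\subsection{Tight conditions}

\begin{corollary}\label{tight}
If every attack with $T\ne\emptyset$ has $r(S)\ge M$, then $C=M$. This condition holds
\begin{enumerate}
\item for all sufficiently small $b$, if every attack attaining $K$ has $T=\emptyset$;
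\item for all capacities, if the members of $\cZ$ are pairwise disjoint.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
Take $\theta_{fe}=r(f)$. The $\theta$-value of an attack equals its cost if $T=\emptyset$, and is always at least $r(S)$. So $M_\theta\ge M$. In case 1), attacks with $T\neq\emptyset$ have $r(S)\ge K+b\ge M$ once $b$ is small. In case 2), such an attack has $Z_1=Z_2$, so $U_1=U_2=\emptyset$ and its cost is $r(S)$.
\end{IEEEproof}

A \emph{zig-zag network} is a cut network whose links are arranged in layers
\[
Q_1,\;Q^R_1,\;Q_2,\;\dots,\;Q^R_{p-1},\;Q_p,
\]
alternately forward and feedback, where for links of opposite kinds $l\to l'$ holds exactly when $l$ is in an earlier layer than $l'$. The four-node network is the case $p=2$. Given $Z_1,Z_2$, call a feedback link \emph{open} if it comes before some forward link outside $Z_1\cup Z_2$.

\begin{theorem}\label{zigzag}
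Consider a zig-zag network in the $z$-link model, with $b\le\min_{e\in Q}r(e)$. Then
\begin{equation}\label{zz}
C=M=\min\bigl\{r(Q\setminus(Z_1\cup Z_2))+r(W)\bigr\}.
\end{equation}
The minimum is over sets $Z_1,Z_2$ of at most $z$ links each, with no forward link in common, such that every open link that comes after a forward link of $Z_2$ lies in $Z_1\cap Z_2$. The set $W$ consists of the open links outside $Z_1$ that come after a forward link of $Z_1$.
\end{theorem}

\begin{IEEEproof}
If $|Q|\le2z$, splitting $Q$ between $Z_1$ and $Z_2$ shows that all three quantities are zero. So assume $|Q|>2z$, and consider any attack. Let $e^*$ be a link of $O$ in the latest possible layer. The open links are those before $e^*$, and $L_k$ is the set of open links outside $Z_k$. The sets $I(f)$ are nested. After exchanging the indices if necessary, we may therefore assume that $I(f)$ misses $U_2$ for every $f\in L$.

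Suppose that $e\in T$. Replace $e$ by $e^*$ in $Z_2$, add $e$ to $U_1$, and add $e^*$ to $U_2$. No link becomes open, and no open link comes after $e^*$. So the result is an attack in which $I(f)$ still misses $U_2$ for all $f\in L$. In terms of the original $S$, its cost is at most
\[
r(S)-r(e^*)+b\le r(S).
\]
Thus $r(S)\ge M$, and Corollary~\ref{tight} gives $C=M$.

Repeating this exchange shows that $M$ is attained with $T=\emptyset$. Now let $e$ be a forward link in $Z_k\setminus U_k$. If its layer is earlier than that of $e^*$, delete it from $Z_k$; otherwise add it to $U_k$. Either change gives an attack with the same $L_1,L_2,W_1,W_2$ and no greater cost. So $M$ is attained with $U_k=Q\cap Z_k$ and with $I(f)$ missing $U_2$ for all $f\in L$. These are the attacks listed in (\ref{zz}).
\end{IEEEproof}

\subsection{Two examples}
Other choices of $\theta$ can cover larger feedback. Take the four-node network of~\cite{yang} in the $z$-link model, with $n\ge z\ge1$ upstream links of capacity $a$, one feedback link $f$, and $m\ge2z$ downstream links of capacity $c$. Put $\theta_{fe}=b/z$. The $\theta$-value of an attack equals its cost unless $f\in W_1\cup W_2$, say $f\in W_1$. If $T$ and $U_1$ contain $w$ and $y$ upstream links, then $w+y\le z$ and the $\theta$-value is at least
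\[
(n-w-y)a+(m-2z+2w+y)c+yb/z .
\]
This is affine in $(w,y)$. At $(0,0)$, $(z,0)$ and $(0,z)$ it is the cost of an attack, the last being the bound $(n-z)a+(m-z)c+b$ of~\cite{yang}. So $C=M$ for every $b$ in this family.

The second example explains why a construction of Behrend's type is needed. Take forward links $1,2,3$ of unit capacity, any one of which may be corrupted, and a fourth forward link. Each pair from $\{1,2,3\}$ is directly upstream of its own feedback link, and the three feedback links are directly upstream of link $4$. These last four links are reliable and have capacity $\varepsilon$. Here $C=K=M=2+\varepsilon$, while the capacity without the feedback links is $1+\varepsilon$.

Given a code of rate $R$ and length $N$ for this network, put $q=2^N$. At least $q^{R-4\varepsilon}$ messages have the same error-free values on the four small links. Consider their triples of values on links $1,2,3$. No two agree in two positions, since one error would turn one into the other. No three have the form $(\alpha,\beta,\gamma)$, $(\alpha',\beta',\gamma)$, $(\alpha',\beta,\gamma')$, since one error would turn each of the first two into $(\alpha',\beta,\gamma)$ without changing any feedback. As $\varepsilon\to0$, any codes approaching capacity therefore yield triangle-free systems of $q^{2-o(1)}$ triples, as in the construction of Ruzsa and Szemer\'edi~\cite{rs}.

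\section{Encoding}\label{enc}
We may assume that all $r(l)$ and $\theta_{fe}$ are integers. Indeed, replace them by $\lfloor\lambda r(l)\rfloor$ and $\lfloor\lambda\theta_{fe}\rfloor$ for a large integer $\lambda$. A code of length $N$ for the new capacities is a code of length $\lambda N$ for the old ones, and the new $M_\theta$, divided by $\lambda$, tends to the old one.

Put $R=M_\theta$ and assume $R>0$. Then $O\ne\emptyset$ for every pair $Z_1,Z_2$. Otherwise $L$ would be empty, and $U_k=D_k$ would give an attack of $\theta$-value zero.

The code is described by matrices $G_e$ of size $r(e)\times R$ for $e\in Q$, and by matrices $A_{fe}$ of size $r(f)\times\theta_{fe}$ and $B_{fe}$ of size $\theta_{fe}\times r(e)$ for $f\in Q^R$, $e\in I(f)$. For $U\subseteq Q$, let $A_{fU}$ be the matrix formed by all columns of the $A_{fe}$ with $e\in U\cap I(f)$, and put
\[
H_{fU}=\sum_{e\in U\cap I(f)}A_{fe}B_{fe}G_e .
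\]

\subsection{A code for one pair of adversarial sets}
Let $\mathbf 1_\rho$ be the $\rho$th unit row vector of length $R$.

\begin{lemma}\label{local}
For each ordered pair $\pi=(Z_1,Z_2)$ there are $0$--$1$ matrices $G_e^\pi,A_{fe}^\pi,B_{fe}^\pi$ such that every $\rho\in\{1,\dots,R\}$ is of one of the following types.
\begin{enumerate}
\item $\mathbf 1_\rho$ is a row of $G_e^\pi$ for some $e\in O$.
\item $\mathbf 1_\rho$ is a row of both $G_i^\pi$ and $G_j^\pi$, where $i\in D_1$, $j\in D_2$, and $i,j\in I(f)$ for some $f\in L$.
\item For some $k$ and some $f\in L_k$, the columns of $A^\pi_{fT}$ are linearly independent, and there is a row position at which $A^\pi_{fT}$ is zero and $H^\pi_{fD_k}$ equals $\mathbf 1_\rho$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Put $r'(f)=(r(f)-\theta_f(T))^+$. Form a flow graph whose nodes are two terminals $\sigma,\tau$, the links $i\in D_1$ and $j\in D_2$, and a copy $f^k$ of each $f\in L_k$ for $k=1,2$. Its arcs are:
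\begin{itemize}
\item $(\sigma,i)$ of capacity $r(i)$, and $(j,\tau)$ of capacity $r(j)$;
\item $(i,j)$ of infinite capacity, if $i,j\in I(f)$ for some $f\in L$;
\item $(i,f^1)$ of capacity $\theta_{fi}$ for $i\in I(f)$, and $(f^1,\tau)$ of capacity $r'(f)$;
\item $(\sigma,f^2)$ of capacity $r'(f)$, and $(f^2,j)$ of capacity $\theta_{fj}$ for $j\in I(f)$.
\end{itemize}
Take a $\sigma$--$\tau$ cut of finite capacity. Let $U_1$ be the part of $D_1$ on the side of $\sigma$, and $U_2$ the part of $D_2$ on the side of $\tau$. No infinite arc is cut, so this is an attack. Each $e\in D_k\setminus U_k$ contributes $r(e)$ to the cut. Each $f^k$ contributes at least $\min\{\theta_f(U_k),r'(f)\}$, whichever side it is on. So the cut has capacity at least $R-r(O)$.

By the max-flow min-cut theorem there is an integral flow of at least this value. It splits into unit paths of the forms $\sigma ij\tau$, $\sigma if^1\tau$ and $\sigma f^2j\tau$. Give $\min\{R,r(O)\}$ of the indices $\rho$ their own rows $\mathbf 1_\rho$ in the matrices $G^\pi_e$, $e\in O$. These indices have type 1. Give each remaining index its own unit path, and put $\mathbf 1_\rho$ in an unused row of $G^\pi_e$ for each forward link $e$ on the path. A path $\sigma ij\tau$ gives type 2.

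Suppose that the path of $\rho$ contains $f^k$ and the forward link $e$. Let an unused row of $B^\pi_{fe}$ select the row $\mathbf 1_\rho$ of $G^\pi_e$. Let the corresponding column of $A^\pi_{fe}$ be one of the first $r'(f)$ unit vectors, with different paths through $f^k$ using different unit vectors. (A path through $f^1$ and a path through $f^2$ may use the same one.) The arc capacities guarantee that there is room for all these choices. Whenever $r'(f)>0$, let the columns of $A^\pi_{fT}$ be the last $\theta_f(T)$ unit vectors. Set all other entries to zero. Then $\rho$ has type 3.
\end{IEEEproof}

\subsection{One code for all pairs}
Choose distinct integers $t_\pi$, one for each ordered pair $\pi$, and put
\[
p_\pi(t)=\prod_{\pi'\ne\pi}(t-t_{\pi'}),\qquad G_e(t)=\sum_\pi p_\pi(t)\,G_e^\pi .
\]
Define $A_{fe}(t)$ and $B_{fe}(t)$ in the same way, and form $A_{fU}(t)$ and $H_{fU}(t)$ from them. With $c_\pi=p_\pi(t_\pi)\neq0$, we have
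\begin{equation}\label{special}
\begin{gathered}
G_e(t_\pi)=c_\pi G_e^\pi,\qquad A_{fU}(t_\pi)=c_\pi A^\pi_{fU},\\
H_{fU}(t_\pi)=c_\pi^3H^\pi_{fU}.
\end{gathered}
\end{equation}

Let $J$ and $\mu$ be large integers. The message consists of $J$ \emph{blocks}. A block is an $R\times\mu^2$ matrix $x(t)$ whose entries are polynomials of degree less than $\mu$ with coefficients in $\{0,\dots,2^\mu-1\}$. It holds $R\mu^4$ bits. All arithmetic is in characteristic zero.

For each block, every forward link $e$ first sends
\[
G_e(t)\,x(t)\qquad\text{and}\qquad \Gamma(t,t')=x(t)\,x(t')^\tr ,
\]
where $t'$ is a second variable. Denote the corresponding outputs by $Y_e(t)$ and $\hat\Gamma_e(t,t')$. Then, for each block, every feedback link $f$ sends
\[
F_f=\sum_{e\in I(f)}A_{fe}B_{fe}Y_e ,
\]
and we denote the output by $\hat F_f$. If $\theta=0$, then $F_f=0$; in that case nothing is sent and $\hat F_f$ is taken to be $0$.

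Each of these transmissions uses as its alphabet the integer polynomial matrices that obey the degree and coefficient bounds of its possible inputs. Thus corrupted outputs obey the same bounds.

\section{Error signaling}\label{sig}

\subsection{Tests and signaling procedure}
The following tests are applied to every block.

{\bf Pair tests.} The tail of $f\in Q^R$ has one test for each ordered pair of distinct links $i,j\in I(f)$. A block passes if
\[
Y_i(t)\,Y_j(t')^\tr=G_i(t)\,\hat\Gamma_i(t,t')\,G_j(t')^\tr .
\]

{\bf Echo tests.} The tail of $e\in Q$, which knows the message, has one test for each $f\in I(e)$ and each $U\subseteq I(f)$. A block $x$ passes if every column of $\hat F_f-H_{fQ}\,x$ lies in the column span of $A_{fU}(t)$ over the field $\mathbb Q(t)$.

The tail of each link keeps a list of block indices. For each of its tests that is failed by some block, its \emph{initial list} contains the index of the first block that fails that test. Keeping the tests separate prevents the adversary from hiding one failure behind many others.

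There follow $|Q|$ rounds of signaling. In each round, every feedback link first sends its list. Every forward link then sends its list, together with the true message block for each index on it. Before each transmission on a link $l$, its tail adds to its list all indices received so far on $I(l)$.

The numbers of tests and rounds do not depend on $J$ or $\mu$. We can therefore fix, recursively in time, a bound on the length of the list in each transmission that is independent of $J$ and $\mu$. The alphabet of the transmission allows no longer list, so the adversary cannot exceed the bound.

\subsection{Error signaling analysis}
Let $E_1,E_2$ be two executions with the same outputs on all forward links. Suppose that $E_k$ has adversarial set $Z_k$ and message blocks $x_k^1,\dots,x_k^J$. The sets $T,D_k,O,L_k$ now refer to the pair $\pi=(Z_1,Z_2)$.

\begin{lemma}\label{report}
Let $(f,e)$ be a $k$-clean first step of a report path. If, in $E_k$, the index $\ell$ is on the initial list of $f$ or of $e$, then $x_1^\ell=x_2^\ell$.
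\end{lemma}

\begin{IEEEproof}
Take a shortest report path $f_1\to e_1\to\dots\to e_h$ with this first step. Its forward links are distinct, so $h\le|Q|$. We claim that $\ell$ is in the common output of $e_j$ in round $j$. For $j=1$ this holds because $f$ and $e$ are not corrupted in $E_k$. If it holds for $j$, the tail of $f_{j+1}$ receives $\ell$ in both executions. In one of them neither $f_{j+1}$ nor $e_{j+1}$ is corrupted, so the claim holds for $j+1$.

The link $e_h$ is corrupted in neither execution. The block attached to $\ell$ in its output is therefore both $x_1^\ell$ and $x_2^\ell$.
\end{IEEEproof}

\begin{lemma}\label{identities}
Fix any index $\ell$, and write $x_k=x_k^\ell$ and $d=x_2-x_1$. Then
\begin{equation}\label{gram}
x_1(t)\,x_1(t')^\tr=x_2(t)\,x_2(t')^\tr ,
\end{equation}
and the following hold.
\begin{enumerate}
\item If $e\in O$, then $G_e\,d=0$.
\item If $i\in D_1$, $j\in D_2$, and $i,j\in I(f)$ for some $f\in L$, then
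$G_i(t)\,d(t)\,x_1(t')^\tr G_j(t')^\tr=0$.
\item If $f\in L_k$, then the columns of $H_{fD_k}d$ lie in the column span of $A_{fT}$ over $\mathbb Q(t)$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
If $e\notin Z_k$, the common outputs on $e$ are $Y_e=G_ex_k$ and $\hat\Gamma_e=x_k(t)x_k(t')^\tr$. Since $O\ne\emptyset$, this gives (\ref{gram}) and statement 1).

In statement 2) we have $Y_i=G_ix_2$ and $Y_j=G_jx_1$, and $\hat\Gamma_i=x_1(t)x_1(t')^\tr$ by (\ref{gram}). So the statement says exactly that the block passes the pair test for $(i,j)$ at $f$, which has the same result in both executions. If some block failed this test, the first such block would be on the initial list of $f$. By Lemma~\ref{report} it would have $d=0$, and so it would pass. Hence no block fails.

For statement 3), let $(f,e)$ be a $k$-clean first step of a report path. In $E_k$ we have $\hat F_f=F_f$, so
\[
\hat F_f-H_{fQ}x_k=\pm H_{fD_k}d+\!\!\sum_{i\in T\cap I(f)}\!\!A_{fi}B_{fi}(Y_i-G_ix_k).
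\]
The columns of the last sum lie in the span of $A_{fT}$. So the statement says exactly that, in $E_k$, the block passes the echo test at $e$ for $f$ and $U=T\cap I(f)$. As before, a first failing block would have $d=0$ by Lemma~\ref{report}, and so would pass.
\end{IEEEproof}

\subsection{Overhead}\label{over}
In this subsection the implied constants do not depend on $J$ or $\mu$. The matrices $G_e,A_{fe},B_{fe}$ are fixed. So the entries of $G_ex$ and $F_f$ have degree at most $\mu+O(1)$ and coefficients of $\mu+O(1)$ bits. On a link $l$, these matrices take $r(l)\mu^4+O(\mu^3)$ bits per block. The matrix $\Gamma$ consists of $R^2\mu^2$ nonnegative integers, each at most $\mu^24^\mu$, and takes $O(\mu^3)$ bits. Signaling takes $O(\log J)$ bits on each feedback link and $O(\mu^4+\log J)$ bits on each forward link.

The code therefore has length
\[
N=J\mu^4\bigl(1+O(1/J+1/\mu)\bigr)
\]
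and carries $RJ\mu^4$ message bits. Its rate tends to $R$ as $J,\mu\to\infty$. When $\theta=0$, any rate below $R=K$ is reached by fixing a large $J$ and letting $\mu\to\infty$. The feedback links then carry only $O(\log J)$ bits in total.

\section{Decoding}\label{dec}
The sink outputs a message that is consistent with its observations for some $Z\in\cZ$. The true message is consistent, so it remains to show that the executions $E_1,E_2$ of Section~\ref{sig} have the same message.

Suppose that $d=x_2-x_1\ne0$ for some block. Let $\pi=(Z_1,Z_2)$, and expand all polynomials in powers of $w=t-t_\pi$ and $w'=t'-t_\pi$. Let $\nu\ge0$ be the largest integer such that $w^\nu$ divides every entry of $d$. Let $\xi_k$ be the coefficient of $w^\nu$ in $x_k$. It is an $R\times\mu^2$ integer matrix, and
\[
\delta=\xi_2-\xi_1\ne0
\]
is the lowest coefficient of $d$. We obtain a contradiction by showing that every row $\delta_\rho$ is zero. There are three cases, according to the type of $\rho$ in Lemma~\ref{local}.

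{\bf Case 1:} $\rho$ has type 1. By Lemma~\ref{identities}, $G_ed=0$. By (\ref{special}), the coefficient of $w^\nu$ in $G_ed$ is $c_\pi G_e^\pi\delta$. Since $\mathbf 1_\rho$ is a row of $G^\pi_e$, we get $\delta_\rho=0$.

{\bf Case 2:} $\rho$ has type 2. By (\ref{gram}), the matrix $\Delta=d(t)x_1(t')^\tr$ can also be written as
\[
\Delta=x_2(t)x_1(t')^\tr-x_2(t)x_2(t')^\tr=-x_2(t)\,d(t')^\tr .
\]
The first form is divisible by $w^\nu$, and the last by $(w')^\nu$. So every monomial of $\Delta$ is divisible by $(ww')^\nu$. The coefficient of $(ww')^\nu$ itself is $\delta\xi_1^\tr$. Taking this coefficient in the identity $G_i(t)\Delta G_j(t')^\tr=0$ of Lemma~\ref{identities} gives
\[
c_\pi^2\,G_i^\pi\,\delta\,\xi_1^\tr\,(G_j^\pi)^\tr=0 .
\]
Both $G_i^\pi$ and $G_j^\pi$ have $\mathbf 1_\rho$ as a row. Hence $\delta_\rho$ is orthogonal to the row $\xi_{1,\rho}$, and
\[
\|\xi_{2,\rho}\|^2=\|\xi_{1,\rho}\|^2+\|\delta_\rho\|^2 .
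\]
On the other hand, the coefficient of $(ww')^\nu$ in (\ref{gram}) gives $\xi_1\xi_1^\tr=\xi_2\xi_2^\tr$. So $\|\xi_{1,\rho}\|=\|\xi_{2,\rho}\|$, and $\delta_\rho=0$.

{\bf Case 3:} $\rho$ has type 3. Let $v(t)$ be any column of the polynomial matrix $H_{fD_k}d/w^\nu$. By Lemma~\ref{identities}, the matrix $(A_{fT}(t)\;\;v(t))$ has rank at most $\theta_f(T)$ over $\mathbb Q(t)$. Its minors of order $\theta_f(T)+1$ vanish identically, and so they vanish at $t_\pi$. The $\theta_f(T)$ columns of $A_{fT}(t_\pi)=c_\pi A^\pi_{fT}$ are independent. Hence $v(t_\pi)$ lies in their span.

By (\ref{special}), this says that every column of $H^\pi_{fD_k}\delta$ lies in the column span of $A^\pi_{fT}$. At the row position given by Lemma~\ref{local}, every vector of this span is zero, while the row of $H^\pi_{fD_k}\delta$ is $\delta_\rho$. So $\delta_\rho=0$.

Thus $\delta=0$, a contradiction, and the sink always decodes correctly. Together with the count in Section~\ref{over}, this proves Theorem~\ref{lower}. \hfill$\blacksquare$

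\end{document}
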